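# A Dimension Threshold for Exact Monte Carlo Metropolis-Hastings Algorithms That Simulate Afresh at the Current State

Claude

*Autonomous unpublished manuscript*

The Monte Carlo Metropolis-Hastings algorithm MCMH-II of Liang and Jin (2013) decides each move from $m$ fresh auxiliary samples drawn at the current parameter value, and it is justified only as $m\to\infty$. We ask whether any use of the same samples can leave the posterior exactly invariant. We consider $d$-parameter exponential families on finite sample spaces, independent auxiliary samples, and algorithms that do not know the base measure. If the proposal has a bounded density and $m<d$, no exact algorithm can move; on a bounded parameter space, we bound the worst-case bias from below in terms of the acceptance rate. If $m\ge d$, and the prior and proposal densities are positive and continuous on a rectangle, an explicit acceptance probability is exact. Exactness always requires giving up detailed balance. When the rectangle is bounded and $m$ is large, the bias of MCMH-II can be removed entirely by changing its acceptance probability by $O(m^{-1/2})$, and this order cannot be improved in general.

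## 1 Introduction

Many models for dependent data, among them the autologistic model and the exponential random graph model, are exponential families whose normalizing constant cannot be computed. Let the sufficient statistic take values in a finite set $\mathcal S\subset\mathbb R^d$ that lies in no affine hyperplane. Its distribution is

$$f(s|\theta)=\frac{\mu(s)e^{\theta\cdot s}}{\kappa(\theta)},\qquad \kappa(\theta)=\sum_{s\in\mathcal S}\mu(s)e^{\theta\cdot s}. \tag{1.1}$$

The base measure $\mu(s)>0$ counts the configurations with statistic $s$, and it is the part of the model that cannot be evaluated. Given an observation $s_0\in\mathcal S$ and a proper prior density $p$ on $\Theta\subset\mathbb R^d$, the posterior is

$$\pi(\theta)\propto g(\theta)/\kappa(\theta),\qquad g(\theta)=p(\theta)e^{\theta\cdot s_0}. \tag{1.2}$$

Liang and Jin (2013) proposed to estimate the unknown ratio in the Metropolis-Hastings (MH) algorithm by importance sampling. Their algorithm MCMH-II draws $\vartheta$ from a proposal density $q(\theta,\cdot)$ and $\boldsymbol y=(y_1,\dots,y_m)$ from $f(\cdot|\theta)$, where $\theta$ is the current state. With $W(\theta,\vartheta)=g(\theta)q(\theta,\vartheta)$, it accepts with probability

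$$\tilde\alpha_m=\min\left\{1,\frac{W(\vartheta,\theta)}{W(\theta,\vartheta)\widehat R_m}\right\},\qquad \widehat R_m=\frac1m\sum_{j=1}^m e^{(\vartheta-\theta)\cdot y_j}. \tag{1.3}$$

Their MCMH-I keeps the samples after a rejection, and their MCMH-III simulates at $\vartheta$ instead of $\theta$. Their theory concerns the limit $m\to\infty$, and their Table 2 shows inflated posterior variances at finite $m$.

Later work has followed two directions, surveyed by Haran, Kang, and Park (2026). The first bounds the bias. Alquier, Friel, Everitt, and Boland (2016) obtained an $O(m^{-1/2})$ bound for the version that simulates at $\vartheta$, when the prior and proposal densities are bounded above and below. Medina-Aguayo, Lee, and Roberts (2016) studied the stability of related noisy chains.

The second direction obtains exactness by changing the design. The algorithms of Møller, Pettitt, Reeves, and Berthelsen (2006), Murray, Ghahramani, and MacKay (2006), and Andrieu, Yıldırım, Doucet, and Chopin (2020) simulate at the proposed point. Lyne, Girolami, Atchadé, Strathmann, and Simpson (2015) use an unbounded number of simulations and signed weights. The zig-zag process with unbiased gradient estimates (Bierkens, Fearnhead, & Roberts, 2019; Frazier, Knoblauch, Jewson, & Drovandi, 2024) replaces the proposal by continuous motion along lines.

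Impossibility results are known for nonnegative unbiased estimators (Jacob & Thiery, 2015), and lower bounds are known for exact minibatch MH tests (Zhang, Cooper, & De Sa, 2020). They do not address chains that preserve the target without detailed balance. To our knowledge, it has not been determined whether the bias of MCMH-II is forced by its design.

In this letter, we show that the answer depends on the dimension. With a Gaussian random walk proposal and a positive continuous prior on a rectangle, an exact algorithm of this design that moves exists if and only if $m\ge d$. The reason is that $m$ samples at $\theta$ give access to $m$ derivatives of $1/\kappa$ at $\theta$. Invariance equates an outflow, which is evaluated at a point, with an inflow, which is an integral. By the Sobolev embedding, point values in $\mathbb R^d$ are controlled by integrals of derivatives up to order $m$ precisely when $m\ge d$.

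Section 2 defines the class of algorithms and states the lower bounds. Section 3 gives an exact algorithm with $m=d$, and section 4 removes the bias of MCMH-II for large $m$. Section 5 treats the recycling of samples, and section 6 concludes. All proofs are in the appendix.

## 2 Current-State Algorithms

**2.1 The Algorithms.** An *$m$-sample rule* is a Markov kernel $K(\theta,\boldsymbol y,d\vartheta)$ from $\Theta\times\mathcal S^m$ to $\Theta$. It may depend on $\mathcal S$, $s_0$, and $p$, but not on $\mu$. It is run as follows:

*Current-State Algorithm*

1. Draw $y_1,\dots,y_m$ independently from $f(\cdot|\theta_t)$.
2. Draw $\theta_{t+1}$ from $K(\theta_t,\boldsymbol y,\cdot)$, and discard $\boldsymbol y$.

The transition kernel is $P(\theta,\cdot)=E_\theta K(\theta,\boldsymbol y,\cdot)$, where $E_\theta$ denotes expectation over the samples of step 1. The rule is *exact* if $\pi P=\pi$ for every $\mu$. An *acceptance rule* is a rule that draws $\vartheta$ from $q(\theta,\cdot)$ and moves there with some probability $\alpha(\theta,\boldsymbol y,\vartheta)$. Proposals outside $\Theta$ are rejected.

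We use two conditions:

$A_1$: There is a constant $\bar q$ such that $K(\theta,\boldsymbol y,B\setminus\{\theta\})\le\bar q\,\mathrm{Leb}(B)$ for all $\theta$, $\boldsymbol y$, and Borel sets $B$.

$A_2$: $\Theta=\Theta_1\times\dots\times\Theta_d$ is a product of nondegenerate closed intervals, bounded or not. The densities $p$ and $q$ are positive and continuous on $\Theta$ and $\Theta\times\Theta$, respectively.

Every acceptance rule with a bounded proposal density satisfies $A_1$. The priors and proposals in both applications of Liang and Jin (2013) satisfy $A_2$ and have bounded $q$.

**2.2 Some Members of the Class.** The class contains MCMH-II with independent samples and the noisy Langevin algorithm of Alquier et al. (2016). It also contains algorithms that choose the number of samples adaptively, subject to a cap of $m$.

It covers chains with an extra variable $v$, such as a momentum, that preserve $\pi(d\theta)\lambda(\theta,dv)$ for some $\lambda$ not depending on $\mu$. Averaging one step over $v\sim\lambda(\theta,\cdot)$ gives an exact $m$-sample rule.

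**2.3 Lower Bounds.** The lower bounds hold even if $\mu$ is known up to an arbitrarily small perturbation. Fix $\mu$, let $D=\max_{s\in\mathcal S}|s|$, and fix $0<\delta\le1/(4D)$. Define

$$\mu_z(s)=(1+z\cdot s)\mu(s),\qquad z\in\mathbb R^d,\ |z|\le\delta,$$

and let $\pi_z$ and $P_z$ be the corresponding posterior and transition kernel.

Let $\Pr_z$ and $\mathbb E_z$ refer to one transition $(\theta,\boldsymbol y,\vartheta)$ under $\mu_z$, started from $\theta\sim\pi_z$. Here $\vartheta$ is the next state, and we omit the subscript when $z=0$. Put

$$\bar\alpha=\Pr(\vartheta\ne\theta),\qquad \varepsilon=\sup_{|z|\le\delta}\|\pi_zP_z-\pi_z\|,$$

where $\|\nu\|=\sup_{|h|\le1}|\nu(h)|$. Thus $\bar\alpha$ is the acceptance rate, and $\varepsilon=0$ for an exact rule.

Let $\tau(\theta)=\nabla\log\kappa(\theta)$ be the mean of $f(\cdot|\theta)$. Its Jacobian is a positive definite covariance matrix, so $\tau$ is a diffeomorphism of $\mathbb R^d$ onto an open set. For a function $\varphi$ that is smooth near $\{|x|\le D\}$, define the random variable

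$$\mathcal L\varphi=\sum_{J\subset\{1,\dots,m\}}\frac{(-1)^{|J|}}{|J|!}\,\nabla^{|J|}\varphi(\tau(\theta))\big[\,y_j-\tau(\theta):j\in J\,\big], \tag{2.1}$$

where $\nabla^k\varphi(x)[\cdot]$ is the $k$th derivative, viewed as a $k$-linear form.

Lemma 1 shows that the base measure enters a transition only through this differential operator of order $m$:

**Lemma 1.** *Let $\psi_z(x)=1/(1+z\cdot x)$. Then*

$$\mathcal L\psi_z=\frac{\prod_{j=1}^m(1+z\cdot y_j)}{(1+z\cdot\tau(\theta))^{m+1}}.$$

*For $|z|\le\delta$, the density of $\Pr_z$ with respect to $\Pr$ is $\mathcal L\psi_z/\mathbb E\mathcal L\psi_z$, and $\mathbb E\mathcal L\psi_z\le4/3$.*

Lemma 2 passes from the functions $\psi_z$ to the plane waves $e_\xi(x)=e^{\mathrm i\xi\cdot x}$:

**Lemma 2.** *There are an absolute constant $\gamma\in(0,1)$ and a constant $C_m$ with the following property. Let $H=H(\theta,\vartheta)$ be real with $|H|\le2$, and suppose that $|\mathbb E_zH|\le\epsilon\le2$ for all $|z|\le\delta$. Then for all $\xi\in\mathbb R^d$,*

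$$|\mathbb E[H\,\mathcal Le_\xi]|\le C_m\,\epsilon^\gamma e^{|\xi|/\delta}.$$

Theorem 1 says that an exact rule must make very short jumps at a rate determined by $m$. Parts a and b need neither $A_1$ nor $A_2$:

**Theorem 1.** *Consider an $m$-sample rule with $\varepsilon=0$ and $\bar\alpha>0$.*

*a. There are $c,r_0>0$ such that $\Pr(0<|\vartheta-\theta|\le r)\ge c\,r^m$ for all $0<r\le r_0$.*

*b. For some $|z|\le\delta$, the kernel $P_z$ violates detailed balance with respect to $\pi_z$.*

*c. If $A_1$ holds, then $m\ge d$.*

Part a also shows that no finite $m$ suffices if the jump lengths are bounded away from zero, as they are for a walk on a grid. Theorem 2 is a quantitative form of part c:

**Theorem 2.** *Assume that $A_1$ holds, $\Theta$ is bounded, and $m<d$. There is a constant $C$, depending only on $\mathcal S,\mu,\delta,\Theta,\bar q$, and $m$, such that every $m$-sample rule with $\bar\alpha>0$ satisfies*

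$$\|\pi_zP_z-\pi_z\|\ge\exp\{-C\bar\alpha^{-1/(d-m)}\}$$

*for some $|z|\le\delta$. Every stationary distribution of this $P_z$ is at distance at least half that amount from $\pi_z$.*

## 3 An Exact Algorithm with $d$ Auxiliary Samples

Write $y_{j,i}$ for the $i$th coordinate of $y_j$, and set

$$V_{k,i}=y_{1,i}+\dots+y_{k-1,i}-k\,y_{k,i}.$$

Lemma 3 shows that each additional sample supplies one derivative:

**Lemma 3.** *Let $H(t,y_1,\dots,y_k)$ be smooth in $t$, where $k\ge0$, and let $T(t)=\kappa(t)^{-1}E_tH$. Then*

$$\partial_iT(t)=\kappa(t)^{-1}E_t[\partial_iH+HV_{k+1,i}].$$

Assume $A_2$, and let $\eta=1/(4dD)$. For $t\ge0$, define

$$w(t)=\min\Big\{1,\ (2/3)^d\inf\big\{W(\theta,\vartheta):\theta,\vartheta\in\Theta\cap[-t,t]^d\big\}\Big\},$$

with $\inf\emptyset=\infty$. This function is positive and nonincreasing. For $u,v\in\Theta_i$, let

$$a(u,v)=w(\max\{|u|,|v|\})\,\mathbb I(|u-v|<\eta),$$

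$$b_i(u,v)=\begin{cases}\int_{t\in\Theta_i,\,t<u}a(t,v)\,dt,&u<v,\\[2pt]-\int_{t\in\Theta_i,\,t>u}a(t,v)\,dt,&u\ge v.\end{cases}$$

*Exact MCMH Algorithm*

1. Draw $\vartheta$ from $q(\theta,\cdot)$, where $\theta$ is the current state.
2. Draw $y_1,\dots,y_d$ independently from $f(\cdot|\theta)$.
3. Accept $\vartheta$ with probability

$$\alpha(\theta,\boldsymbol y,\vartheta)=\frac1{W(\theta,\vartheta)}\prod_{i=1}^d\big\{a(\theta_i,\vartheta_i)+b_i(\theta_i,\vartheta_i)V_{i,i}\big\}. \tag{3.1}$$

Skewing each coordinate of a move by gradient information is also the idea of the Barker proposal (Livingstone & Zanella, 2022), which is followed by an MH test. Here the skew itself gives invariance. In one dimension, it plays the role of the switching rate of the zig-zag process.

**Theorem 3.** *Assume $A_2$. Then equation 3.1 takes values in $[0,1]$ and defines an exact $d$-sample rule. For every $\mu$ and every $\theta\in\Theta$, $\|P^k(\theta,\cdot)-\pi\|\to0$ as $k\to\infty$.*

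Extra samples can be ignored, so theorems 1 and 3 give the threshold:

**Corollary 1.** *Assume that $A_2$ holds and $q$ is bounded. An exact $m$-sample acceptance rule with a positive acceptance rate exists if and only if $m\ge d$.*

For the autologistic model of Liang and Jin (2013), two samples are therefore necessary and sufficient. For their three-parameter network model, the number is three.

The proof of theorem 3 applies equally to a proposal that moves a block of $k$ coordinates and holds the others fixed, and it then needs $k$ samples. Hence the exponent in theorem 1a is attained for each $1\le m\le d$.

## 4 Removing the Bias of MCMH-II

The rule of section 3 accepts only short steps. With more samples, an exact rule can behave almost like MCMH-II on every input. Let $P^{\rm MH}$ denote the ideal MH kernel with proposal $q$, which requires knowledge of $\kappa$.

**Theorem 4.** *Assume that $A_2$ holds and $\Theta$ is bounded. There are constants $C$ and $m_0$ such that for every $m\ge m_0$, there is an exact $m$-sample acceptance rule $\alpha_m^*$ with*

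$$\sup_{\theta,\boldsymbol y,\vartheta}|\alpha_m^*-\tilde\alpha_m|\le\frac C{\sqrt m}.$$

*Its kernel satisfies $\sup_{\mu,\theta}\|P^*_m(\theta,\cdot)-P^{\rm MH}(\theta,\cdot)\|\le C/\sqrt m$.*

In the setting of theorem 4, then, the bias is zero at finite $m$, while the kernel approaches the ideal one at the rate obtained by Alquier et al. (2016) for a biased algorithm.

The construction first uses inverse binomial sampling (Haldane, 1945) to make the flow nearly symmetric. It then cancels the divergence of the remaining flow. Adding a divergence-free flow to MH is due to Bierkens (2016); the difficulty here is that the flow out of $\theta$ must be estimated from samples at $\theta$ alone.

Theorem 5 shows that neither rate in theorem 4 can be improved in general:

**Theorem 5.** *Let $d=1$, $\mathcal S=\{0,1\}$, $s_0=0$, $\Theta=[0,1]$, $q\equiv1$, and $p(\theta)\propto1+e^\theta$. There is $c>0$ such that for all large $m$:*

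*a. Every exact $m$-sample acceptance rule satisfies $\sup|\alpha-\tilde\alpha_m|\ge c/\sqrt m$.*

*b. Every $m$-sample rule, exact or not, satisfies $\sup_{\mu,\theta}\|P(\theta,\cdot)-P^{\rm MH}(\theta,\cdot)\|\ge c/\sqrt m$.*

## 5 MCMH-I, MCMH-III, and the Source of the Threshold

The threshold is specific to fresh simulation at the current state. If one simulates at the proposal, as MCMH-III does, a single sample suffices in every dimension by the exchange algorithm (Murray et al., 2006).

One sample also suffices in the design of MCMH-I, where the sample is kept after a rejection and is redrawn at the new state after an acceptance. The following rule uses the extended target of Møller et al. (2006) with a different acceptance probability. Let $\ell(\theta)=\max_{s\in\mathcal S}e^{\theta\cdot s}$, and put

$$\alpha(\theta,y,\vartheta)=\frac{a_0(\theta,\vartheta)e^{\theta\cdot y}}{W(\theta,\vartheta)},\qquad a_0(\theta,\vartheta)=\min\left\{\frac{W(\theta,\vartheta)}{\ell(\theta)},\frac{W(\vartheta,\theta)}{\ell(\vartheta)}\right\}. \tag{5.1}$$

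**Proposition 1.** *Assume $A_2$. If $y$ is recycled as in MCMH-I, rule 5.1 preserves the distribution of $(\theta,y)$ proportional to $\pi(\theta)\mu(y)$. If $y$ is redrawn at every iteration, the stationary density is proportional to $g(\theta)\kappa(\theta)/\kappa(2\theta)$, which differs from $\pi$.*

Liang and Jin (2013, theorem 2) identify the stationary distributions of MCMH-I and MCMH-II by an argument that does not use the form of the acceptance probability. Proposition 1 shows that this identification fails for general acceptance rules. We do not rely on it anywhere.

## 6 Conclusion

For finite exponential families under condition $A_2$, with a bounded proposal density, exact sampling from fresh simulations at the current state takes $d$ samples per iteration, and it is impossible with fewer. On a bounded parameter space and for large $m$, exactness costs nothing in the worst-case order of approximation to the ideal MH kernel.

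The constructions are meant to locate the limits of the design, and we make no claim about their practical efficiency. They require independent draws from the model. The step size in theorem 3 is at most $1/(4dD)$ in each coordinate, and the constants in our proof of theorem 4 are exponential in the range of $\theta\cdot s$. We have not determined whether the dependence on $\bar\alpha$ in theorem 2 is sharp.

## Appendix: Proof of Theorems

**Proof of Lemma 1.** We have

$$\nabla^k\psi_z(x)[v_1,\dots,v_k]=(-1)^kk!\,(1+z\cdot x)^{-k-1}\prod_{l=1}^k(z\cdot v_l).$$

With $x=\tau(\theta)$, equation 2.1 becomes

$$\mathcal L\psi_z=\frac1{1+z\cdot x}\prod_{j=1}^m\left(1+\frac{z\cdot(y_j-x)}{1+z\cdot x}\right),$$

which is the stated formula. The calculation is also valid for complex $z$ with $|z|<1/D$.

The normalizing constant under $\mu_z$ is $\kappa(\theta)(1+z\cdot x)$. Replacing $\mu$ by $\mu_z$ therefore multiplies the unnormalized posterior by $(1+z\cdot x)^{-1}$, and it multiplies the probability of $y_j$ by $(1+z\cdot y_j)/(1+z\cdot x)$. It does not change $K$. This gives the density. Finally, $\mathbb E\mathcal L\psi_z=\mathbb E(1+z\cdot\tau(\theta))^{-1}\le4/3$.

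**Proof of Lemma 2.** Write $\xi=|\xi|u$ for a real unit vector $u$, and let

$$F(\zeta)=\mathbb E[H\,\mathcal L\psi_{\zeta\delta u}].$$

By lemma 1, $F$ is holomorphic for $|\zeta|<4$. It is bounded by $M=4\cdot3^m$ for $|\zeta|\le2$, and by $4\epsilon/3\le M$ on $[-1,1]$.

We apply the two-constants theorem (Ransford, 1995) in the domain $\{|\zeta|<2\}\setminus[-1,1]$. It gives $|F(\zeta)|\le(4\epsilon/3)^{\omega(\zeta)}M^{1-\omega(\zeta)}$, where $\omega$ is the harmonic measure of the slit. On the unit circle, $\omega$ is at least an absolute constant $\gamma\in(0,1)$. Hence $|F|\le C_m\epsilon^\gamma$ there.

Expanding $\psi_{\zeta\delta u}$ in a geometric series gives

$$F(\zeta)=\sum_{k\ge0}(-\zeta\delta)^k\,\mathbb E[H\,\mathcal L\phi_k],\qquad \phi_k(x)=(u\cdot x)^k.$$

Cauchy's inequality yields $|\mathbb E[H\mathcal L\phi_k]|\le C_m\epsilon^\gamma\delta^{-k}$. Now sum the series $e_\xi=\sum_k(\mathrm i|\xi|)^k\phi_k/k!$. Both series converge uniformly on $\{|x|\le D\}$ together with their derivatives, so $\mathcal L$ may be applied term by term.

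**Proof of Theorem 1.** We first derive an inequality that is used for both theorems 1 and 2. Let

$$\varphi(x)=\int e^{\mathrm i\xi\cdot x}\hat\varphi(\xi)\,d\xi$$

be a Schwartz function with $\varphi(0)=1$ and $\nabla^k\varphi(0)=0$ for $1\le k\le m$. Let $\varphi^*(x)=\max_{0\le k\le m}\|\nabla^k\varphi(x)\|$. For $r>0$ and $v\in\Theta$, put $\varphi_v(x)=\varphi((x-\tau(v))/r)$. We write $\mathcal L\varphi_\theta$ and $\mathcal L\varphi_\vartheta$ for $\mathcal L\varphi_v$ evaluated at $v=\theta$ and $v=\vartheta$. Since $|y_j-\tau(\theta)|\le2D$, equation 2.1 gives

$$\mathcal L\varphi_\theta=1,\qquad|\mathcal L\varphi_\vartheta|\le(1+2D/r)^m\,\varphi^*\!\left(\frac{\tau(\theta)-\tau(\vartheta)}r\right).$$

Fix a Borel set $B\subset\Theta$, and let $h_\xi(v)=\mathbb I_B(v)e^{-\mathrm i\xi\cdot\tau(v)/r}$. The real and imaginary parts of $h_\xi(\theta)-h_\xi(\vartheta)$ satisfy the hypothesis of lemma 2 with $\epsilon=\varepsilon$. Apply that lemma at frequency $\xi/r$, and integrate against $\hat\varphi(\xi)$. Fubini's theorem applies because $|\mathcal Le_{\xi/r}|\le(1+2D|\xi|/r)^m$. We obtain

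$$\big|\mathbb E[\mathbb I_B(\theta)\mathcal L\varphi_\theta-\mathbb I_B(\vartheta)\mathcal L\varphi_\vartheta]\big|\le\Delta,\qquad\Delta=2C_m\varepsilon^\gamma\int|\hat\varphi(\xi)|e^{|\xi|/(\delta r)}d\xi,$$

where $\Delta$ is read as $0$ when $\varepsilon=0$. The expression inside the expectation vanishes when $\vartheta=\theta$. Therefore

$$\Pr(\theta\in B,\vartheta\ne\theta)\le\left(1+\frac{2D}r\right)^m\mathbb E\left[\mathbb I(\vartheta\in B,\vartheta\ne\theta)\,\varphi^*\!\left(\frac{\tau(\theta)-\tau(\vartheta)}r\right)\right]+\Delta. \tag{A.1}$$

*Part a.* Choose $\varphi$ supported in the unit ball and equal to 1 near 0. Choose a bounded set $B$ for which the left side of equation A.1 is positive. Since $\Delta=0$, there is $c_1>0$ such that for $0<r\le1$,

$$\Pr\big(\vartheta\in B,\ \vartheta\ne\theta,\ |\tau(\theta)-\tau(\vartheta)|\le r\big)\ge c_1r^m.$$

For some $r_1>0$, the closed $r_1$-neighborhood of $\tau(\bar B)$ is a compact subset of $\tau(\mathbb R^d)$. On it, the derivative of $\tau^{-1}$ is bounded by some $L$. For $r\le r_1$, the event above therefore implies $0<|\vartheta-\theta|\le Lr$. This proves part a.

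*Part b.* Suppose that every $P_z$ satisfies detailed balance. For disjoint compact sets $B_1,B_2\subset\mathbb R^d$, let

$$H=\mathbb I_{B_1}(\theta)\mathbb I_{B_2}(\vartheta)-\mathbb I_{B_2}(\theta)\mathbb I_{B_1}(\vartheta).$$

Then $\mathbb E_zH=0$ for all $|z|\le\delta$. By lemma 2 and Fourier inversion, $\mathbb E[H\mathcal L\phi]=0$ for every smooth $\phi$ of compact support.

Taking $\phi=1$ near $\tau(B_1)$ and $\phi=0$ near $\tau(B_2)$ gives $\Pr(\theta\in B_1,\vartheta\in B_2)=0$. Countably many such products cover $\{\vartheta\ne\theta\}$, so $\bar\alpha=0$, a contradiction.

*Part c.* Under $A_1$, the probability in part a is $O(r^d)$ as $r\to0$. Hence $m\ge d$.

**Proof of Theorem 2.** Choose $\varphi_0$ with $\varphi_0(0)=1$ and with a smooth Fourier transform supported in the unit ball. Let $\varphi$ be the product of $\varphi_0$ and the Taylor polynomial of degree $m$ of $1/\varphi_0$ at 0. Then $\varphi$ meets the requirements of equation A.1, and $\hat\varphi$ is still supported in the unit ball.

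Take $B=\Theta$. By $A_1$ and the change of variables $\vartheta\mapsto\tau(\vartheta)$, the expectation in equation A.1 is at most

$$\bar q\,r^d\,\|\varphi^*\|_{L^1}\big/\inf_\Theta\det\nabla\tau.$$

Thus there is $C_1\ge1$ such that

$$\bar\alpha\le C_1r^{d-m}+C_1\varepsilon^\gamma e^{1/(\delta r)},\qquad0<r\le1.$$

Choosing $r=(\bar\alpha/(2C_1))^{1/(d-m)}$ gives

$$\varepsilon^\gamma\ge\frac{\bar\alpha}{2C_1}\exp\left\{-\delta^{-1}(2C_1/\bar\alpha)^{1/(d-m)}\right\}.$$

Since $\bar\alpha\le1$ and $\log(1/\bar\alpha)\le(d-m)\bar\alpha^{-1/(d-m)}$, it follows that $\varepsilon>\exp\{-C\bar\alpha^{-1/(d-m)}\}$ for a large enough $C$. This proves the first claim. For the second, if $\tilde\pi P_z=\tilde\pi$, then $\|\pi_zP_z-\pi_z\|\le2\|\pi_z-\tilde\pi\|$.

**Proof of Lemma 3.** Write

$$T(t)=\kappa(t)^{-k-1}\sum_{y_1,\dots,y_k}H(t,y_1,\dots,y_k)\prod_{j=1}^k\mu(y_j)e^{t\cdot y_j},$$

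and differentiate. The exponentials contribute the factor $y_{1,i}+\dots+y_{k,i}$. The power of $\kappa$ contributes the factor $-(k+1)\tau_i(t)$, and $\tau_i(t)$ is the mean of the independent variable $y_{k+1,i}$.

**Proof of Theorem 3.** If $u$ lies between $t$ and $v$, then $|u|\le\max\{|t|,|v|\}$, so $a(t,v)\le a(u,v)$. Also, $a(t,v)=0$ unless $|t-v|<\eta$. Hence $|b_i|\le\eta a$. Since $|V_{i,i}|\le2dD$, the $i$th factor in equation 3.1 lies between $\frac12a(\theta_i,\vartheta_i)$ and $\frac32a(\theta_i,\vartheta_i)$. As $w\le1$,

$$\prod_ia(\theta_i,\vartheta_i)\le w(\max\{|\theta|_\infty,|\vartheta|_\infty\})\le(2/3)^dW(\theta,\vartheta).$$

So $0\le\alpha\le1$, and $\alpha>0$ whenever $|\theta-\vartheta|_\infty<\eta$.

For any acceptance rule, define the flow

$$J(\theta,\vartheta)=\kappa(\theta)^{-1}W(\theta,\vartheta)E_\theta\alpha.$$

It is proportional to the density of accepted moves started from $\pi$. Therefore $\pi$ is invariant if

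$$\int_\Theta J(u,v)\,du=\int_\Theta J(v,u)\,du\quad\text{for all }v\in\Theta. \tag{A.2}$$

Apply lemma 3 successively for $i=1,\dots,d$, treating the values of $a$ and $b_i$ as constants. This gives

$$J(\theta,\vartheta)=\left[\prod_{i=1}^d\{a(\theta_i,\vartheta_i)+b_i(\theta_i,\vartheta_i)\partial_i\}\right]\frac1\kappa(\theta), \tag{A.3}$$

where the derivatives act on $1/\kappa$ only.

Let $\lambda_i(v)=\int_{\Theta_i}a(t,v)\,dt$, and let $\phi$ be smooth on $\mathbb R$. Exchanging the order of integration, separately on $u<v$ and on $u>v$, gives

$$\int_{\Theta_i}b_i(u,v)\phi'(u)\,du=\int_{\Theta_i}a(t,v)\{\phi(v)-\phi(t)\}\,dt.$$

Consequently

$$\int_{\Theta_i}\{a(u,v)\phi(u)+b_i(u,v)\phi'(u)\}\,du=\lambda_i(v)\phi(v).$$

Using this in each coordinate of equation A.3 shows that the left side of equation A.2 equals $\prod_i\lambda_i(v_i)/\kappa(v)$.

For the right side, the symmetry of $a$ gives $\int_{\Theta_i}a(v,u)\,du=\lambda_i(v)$ and

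$$\int_{\Theta_i}b_i(v,u)\,du=\iint_{t<v<u}a(t,u)\,dt\,du-\iint_{u<v<t}a(t,u)\,dt\,du=0,$$

with all variables in $\Theta_i$. So the right side of equation A.2 also equals $\prod_i\lambda_i(v_i)/\kappa(v)$, and the rule is exact.

Accepted moves have a positive density on $|\theta-\vartheta|_\infty<\eta$, so $P$ is $\pi$-irreducible and aperiodic. Such a chain with invariant distribution $\pi$ converges in total variation from $\pi$-almost every starting point (Tierney, 1994, theorem 1). From an arbitrary starting point, the first move occurs at a geometric time and has a density. Convergence therefore holds from every point.

**Proof of Theorem 4.** After an affine change of coordinates, $\Theta=[0,1]^d$. Multiplying $\mu$ by a constant changes nothing, so let $\sum_s\mu(s)=1$. Constants below do not depend on $m$ or $\mu$. The function $W$ is bounded above and away from zero.

Choose $G\ge1$ with $G^{-1}\le e^{t\cdot s}\le G$ on $\Theta\times\mathcal S$, and define

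$$\rho(t,s)=\frac{e^{-t\cdot s}}{2G}\in[\rho_0,1/2],\qquad\rho_0=\frac1{2G^2}.$$

Suppose that a draw $y$ from $f(\cdot|t)$ is marked with probability $\rho(t,y)$. Then it is marked with overall probability $\bar\rho(t)=1/(2G\kappa(t))$, and a marked draw has law $\mu$, whatever the value of $t$.

Fix $0<\sigma_0\le\rho_0/2$ so small that $-\sigma_0\log\sigma_0-(1-\sigma_0)\log(1-\sigma_0)\le\rho_0/2$. Let $k=m-d$ and $n=\lfloor\sigma_0k\rfloor$. Then $\binom kn\le e^{\rho_0k/2}$, and $n\ge\sigma_0k/2\ge1$ for large $m$.

For $x_1,\dots,x_n\in\mathcal S$, let $\hat\kappa(u)=n^{-1}\sum_je^{u\cdot x_j}$ and

$$\Phi(u,v;x_1,\dots,x_n)=\min\left\{\frac{W(u,v)}{\hat\kappa(u)},\frac{W(v,u)}{\hat\kappa(v)}\right\}.$$

This is bounded and symmetric in $(u,v)$. Let $\bar\Phi(u,v)$ be its mean when the $x_j$ are independent with law $\mu$.

*Step 1: A nearly symmetric flow.* Given $u$, $v$, and $\boldsymbol y$, permute the samples uniformly at random. Then mark each entry $y_j$ independently with probability $\rho(u,y_j)$. Let $N$ be the position of the $n$th mark, with $N=\infty$ if there are fewer than $n$ marks. Define $H(u,v,\boldsymbol y)$ as the expectation, over the permutation and the marks, of

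$$\frac N{2Gn}\,\Phi(u,v;\text{first }n\text{ marked entries})\,\mathbb I(N\le k). \tag{A.4}$$

Let $\beta(\rho)=\Pr\{\mathrm{Binomial}(k+1,\rho)\ge n+1\}$. Under $E_u$, the marked values are independent with law $\mu$ and are independent of $N$. With $\bar\rho=\bar\rho(u)$, the mean of $N\,\mathbb I(N\le k)$ is

$$\sum_{j=n}^kj\binom{j-1}{n-1}\bar\rho^{\,n}(1-\bar\rho)^{j-n}=\frac n{\bar\rho}\,\beta(\bar\rho).$$

Hence

$$\kappa(u)^{-1}E_uH=T(u;u,v),\qquad\text{where }T(t;u,v)=\beta(\bar\rho(t))\,\bar\Phi(u,v). \tag{A.5}$$

For fixed $t$, the function $T(t;u,v)$ is symmetric in $(u,v)$.

*Step 2: Comparison with MCMH-II.* We claim that

$$|H(u,v,\boldsymbol y)-W(u,v)\tilde\alpha_m(u,\boldsymbol y,v)|\le C/\sqrt m\quad\text{for all }u,v,\boldsymbol y. \tag{A.6}$$

Fix $u$, $v$, and $\boldsymbol y$, so that only the permutation and the marks are random. For $t\in\{u,v\}$, and with the samples in permuted order, let

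$$X_j(t)=2G\,e^{t\cdot y_j}\,\mathbb I(j\text{ is marked}),\qquad M_j(t)=\frac1j\sum_{l\le j}X_l(t).$$

For each $t$, the $X_j(t)$ are exchangeable and bounded by $2G^2$. They are nonpositively correlated, since they arise from sampling without replacement. Their mean is 1 for $t=u$ and $\widehat R_m\ge G^{-2}$ for $t=v$.

By exchangeability, $M_j(t)$ is a reverse martingale in $j$. Doob's inequality gives

$$E\max_{n\le j\le m}|M_j(t)-EX_1(t)|^2\le4\,\mathrm{Var}\,M_n(t)\le16G^4/n.$$

The number of marks among the first $k$ entries has mean at least $\rho_0k\ge2n$ and variance at most $k$. By Chebyshev's inequality, the event $N>k$ has probability at most $4/(\rho_0^2k)$.

On the event $N\le k$, we have $N\ge n$ and $M_N(t)=2Gn\hat\kappa(t)/N\ge\sigma_0$. Expression A.4 then equals

$$\min\{W(u,v)/M_N(u),\ W(v,u)/M_N(v)\}.$$

On the other hand, $W(u,v)\tilde\alpha_m=\min\{W(u,v),W(v,u)/\widehat R_m\}$. All the denominators are bounded away from zero, so the two probability estimates give equation A.6.

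*Step 3: Small estimators for the derivatives of $T$.* We have

$$\beta'(\rho)=(k+1)\binom kn\rho^n(1-\rho)^{k-n},\qquad\partial_i\bar\rho(t)=-\frac{\tau_i(t)}{2G\kappa(t)}.$$

It follows that $\partial T(t;u,v)/\partial t_i=\kappa(t)^{-1}E_tU_{\{i\}}$, where

$$U_{\{i\}}=-\frac{k+1}{2G}\binom kn\Phi(u,v;y_1,\dots,y_n)\,y_{k+1,i}\prod_{j=1}^n\rho(t,y_j)\prod_{j=n+1}^k\{1-\rho(t,y_j)\}.$$

Each of the last $k$ factors is at most $1-\rho_0$, and its logarithm has bounded derivatives in $t$ up to order $d$. A derivative of order $l\le d$ of their product is therefore at most $Ck^le^{-\rho_0k}$.

For a nonempty $I\subset\{1,\dots,d\}$, write $\partial_I=\prod_{i\in I}\partial/\partial t_i$. Start from $U_{\{i\}}$ with $i=\min I$, and apply lemma 3 to the remaining indices. Each application uses one more sample and costs a factor $O(k)$. We obtain functions $U_I(t,u,v,\boldsymbol y)$ of at most $k+d=m$ samples, not depending on $\mu$, with

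$$\partial_IT(t;u,v)=\kappa(t)^{-1}E_tU_I,\qquad|U_I|\le Ck^de^{-\rho_0k/2}. \tag{A.7}$$

*Step 4: The correction.* Let $\chi_I(u,t)=\prod_{i\in I}\{t_i-\mathbb I(t_i>u_i)\}$. Integration by parts in each coordinate gives, for smooth $\phi$,

$$\phi(u)=\int_\Theta\phi(t)\,dt+\sum_{I\ne\emptyset}\int_\Theta\chi_I(u,t)\,\partial_I\phi(t)\,dt. \tag{A.8}$$

This is an identity of the type used by Zaremba (1968). Define

$$\Gamma(t,v,\boldsymbol y)=\sum_{I\ne\emptyset}\int_\Theta\{\chi_I(u,t)-\chi_I(v,t)\}\,U_I(t,u,v,\boldsymbol y)\,du,$$

and let $\bar\Gamma(t,v)=\kappa(t)^{-1}E_t\Gamma$. By equation A.7, $\Gamma$ is uniformly exponentially small in $m$, and $\bar\Gamma$ is given by the same integral with $\partial_IT(t;u,v)$ in place of $U_I$. That integrand is antisymmetric in $(u,v)$. This fact and equation A.8 give, respectively,

$$\int_\Theta\bar\Gamma(t,v)\,dv=0,\qquad\int_\Theta\bar\Gamma(t,v)\,dt=\int_\Theta\{T(u;u,v)-T(v;u,v)\}\,du. \tag{A.9}$$

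Now set

$$\alpha_m^*(\theta,\boldsymbol y,\vartheta)=\frac{H(\theta,\vartheta,\boldsymbol y)-\Gamma(\theta,\vartheta,\boldsymbol y)}{(1+C_2/\sqrt m)\,W(\theta,\vartheta)}.$$

By equations A.6 and A.7, we can choose $C_2$ so that $|(H-\Gamma)/W-\tilde\alpha_m|\le C_2/\sqrt m$. Since $\widehat R_m\le G^2$, the probability $\tilde\alpha_m$ is bounded below by a positive constant. Thus $0<\alpha_m^*\le1$ for large $m$, and $|\alpha_m^*-\tilde\alpha_m|\le2C_2/\sqrt m$.

By equation A.5, the flow of $\alpha_m^*$ is a constant multiple of $T(\theta;\theta,\vartheta)-\bar\Gamma(\theta,\vartheta)$. Up to that constant, equation A.9 shows that the inflow at $v$ is $\int T(v;u,v)\,du$ and the outflow is $\int T(v;v,u)\,du$. These are equal by symmetry. So equation A.2 holds, and the rule is exact.

Finally, $\widehat R_m$ is an average of $m$ independent variables with values in $[G^{-2},G^2]$ and mean $\kappa(\vartheta)/\kappa(\theta)$. Hence $E_\theta\tilde\alpha_m$ is uniformly within $C/\sqrt m$ of the ideal acceptance probability. This gives the bound on the kernels.

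**Proof of Theorem 5.** Let $\tau(\theta)=e^\theta/(1+e^\theta)$.

*Part a.* Take $\mu(0)=\mu(1)=1$, so that $\pi$ is uniform. Then $\tilde\alpha_m=\min\{1,1/Z\}$, where $Z$ is the average of the $m$ ratios $f(y_j|\vartheta)/f(y_j|\theta)$. These ratios are bounded above and away from zero. They have mean 1 and standard deviation

$$\sigma(\theta,\vartheta)=\frac{|\tau(\vartheta)-\tau(\theta)|}{\sqrt{\tau(\theta)(1-\tau(\theta))}}.$$

Since $1-\tilde\alpha_m=(Z-1)_++O((Z-1)^2)$, the central limit theorem gives

$$\sqrt m\,E_\theta(1-\tilde\alpha_m)\to\sigma(\theta,\vartheta)/\sqrt{2\pi},$$

and the left side is uniformly bounded. The net flow of MCMH-II from $[0,1/2]$ to $[1/2,1]$, started from the uniform distribution, is therefore

$$\frac{1+o(1)}{\sqrt{2\pi m}}\int_0^{1/2}\!\!\int_{1/2}^1\{\sigma(v,u)-\sigma(u,v)\}\,dv\,du.$$

The integral is positive because $\tau(1-\tau)$ is strictly decreasing on $[0,1]$. For an exact rule, the net flow is zero. This proves part a.

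*Part b.* Let $\zeta=m^{-1/2}$. For $j=0,1,2$, take the base measure with weights $(1,e^{j\zeta})$. Let $f_j$ be the joint law of $\boldsymbol y$ at $\theta=0$, and let

$$r_j=\sum_{\boldsymbol y}f_j(\boldsymbol y)K(0,\boldsymbol y,\{0\})$$

be the probability that the rule stays at 0.

The second derivative of $\log(1+e^t)$ is at most $1/4$, so $f_1^2\le e^{m\zeta^2/4}f_0f_2$ pointwise. The Cauchy-Schwarz inequality gives $r_1^2\le e^{1/4}r_0r_2$.

The $j$th log posterior is a constant minus $j\zeta\tau(\vartheta)$, up to a uniform error $O(\zeta^2)$. So the ideal MH kernel stays at 0 with probability $jb\zeta+O(\zeta^2)$, where

$$b=\int_0^1\{\tau(\vartheta)-1/2\}\,d\vartheta>0.$$

If the two kernels were within $c\zeta$ of each other for all three base measures, with $c<b$, we would have

$$(b-c-O(\zeta))^2\le e^{1/4}c\,(2b+c+O(\zeta)).$$

This fails for a small enough $c$ and all large $m$.

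**Proof of Proposition 1.** The definition of $a_0$ gives $\alpha\le1$. With recycling, start from the measure $g(\theta)\mu(y)/\kappa(\theta)$. The flow from $(\theta,y)$ to $(\vartheta,y')$ is

$$\frac{g(\theta)\mu(y)}{\kappa(\theta)}\,q(\theta,\vartheta)\,\alpha(\theta,y,\vartheta)\,f(y'|\vartheta)=a_0(\theta,\vartheta)f(y|\theta)f(y'|\vartheta).$$

This is symmetric, which proves the first claim.

With fresh samples, $E_\theta\alpha=a_0(\theta,\vartheta)\kappa(2\theta)/\{\kappa(\theta)W(\theta,\vartheta)\}$. The chain is then irreducible and reversible with respect to $g(\theta)\kappa(\theta)/\kappa(2\theta)$. The ratio of this function to $g/\kappa$ is $\kappa(\theta)^2/\kappa(2\theta)$, which is at most $\sum_s\mu(s)$ by the Cauchy-Schwarz inequality, so the function is integrable. The logarithm of the ratio has gradient $2\tau(\theta)-2\tau(2\theta)$, which is nonzero for $\theta\ne0$. Hence the stationary density is not $\pi$.
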